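# Concave Bandits on Arbitrary Sets of Arms: The Optimal Rate and the Helly Number

Claude

*Autonomous unpublished manuscript*

# 1 Introduction

## 1.1 Overview of Known Results

Among $n$ unrelated arms, finding an $\varepsilon$-optimal one with probability $1-\delta$ takes $\Theta(n\varepsilon^{-2}\log(1/\delta))$ samples. Median Elimination attains this bound [2], and no algorithm does better [3]. Szögi [1] showed that concavity almost removes the factor $n$. If the arms are equally spaced on a line and the means are concave, then $\mathcal O(\varepsilon^{-2}(\log^2 n+\log n\log(1/\delta)))$ samples suffice. He proved a similar bound for Lipschitz concave means on an interval.

We ask for which sets of arms concavity has this effect. A firm pricing several products may have to choose from a list of approved price vectors, from a union of price ranges, or from a mixture of discrete and continuous options. Its profit may be concave, but the points between two permitted decisions cannot be tried.

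The published $\varepsilon^{-2}$ bounds known to us rely on a convex set of arms or on a grid.

- For equally spaced arms on a line, Zhang, Zheng and Lavaei [4] obtain $\mathcal O(\varepsilon^{-2}\log(n/\delta))$ for small $\delta$. They treat higher-dimensional grids under the stronger assumption of $L^\natural$-convexity.
- For an interval, Carpentier, Rouyer, Tsybakov and Akhavan [5] obtain the rate $\varepsilon^{-2}$ with no logarithm of $\varepsilon$.
- For convex bodies, the rate $\varepsilon^{-2}$ up to logarithms is due to Agarwal et al. [6]. See [7] for recent bounds on the dependence on the dimension.
- For adversarial rewards on convex bodies, regret $\sqrt T$ up to logarithms was proved in [8, 9] and sharpened in [10].

Noiseless evaluations at lattice points are studied in [11, 12].

These methods sample carefully placed points between promising arms. An arbitrary set may contain no such points, and it need not even contain three collinear arms. When gradients are observed, Basu and Oertel [13] handle restricted sets through centerpoints, whose quality is controlled by the *Helly number* of the set. A noisy value at a centerpoint, however, does not reveal a cutting plane.

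## 1.2 Contributions of the Paper

The Helly number $h(\mathcal A)$ of $\mathcal A\subset\mathbb R^d$ is the least $h$ with the following property: if any $h$ or fewer members of a finite family of convex sets have a common point in $\mathcal A$, then all members do. Let $N(\mathcal A,\varepsilon,\delta)$ be the optimal expected number of samples when the mean is concave and Lipschitz. Precise definitions are in Section 2.

**Main Theorem.** *For every compact set of arms $\mathcal A\subset\mathbb R^d$, the following are equivalent.*

1. *The Helly number of $\mathcal A$ is finite.*
2. *There is a constant $C$ such that, for all $\varepsilon,\delta\in(0,1/4)$,*
$$N(\mathcal A,\varepsilon,\delta)\le \frac{C}{\varepsilon^2}\log\frac1{\varepsilon\delta}.$$

For $\delta\le\varepsilon$, this is the order needed to compare just two arms. The theorem follows from the first and third of the results below. Here $C_{d,h}$ depends only on $d$ and on $h=h(\mathcal A)$.

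- **Sample complexity (Theorem 2).** For $n$ arms in any position, $C_{d,h}\,\varepsilon^{-2}\log(n/\delta)$ samples suffice. No Lipschitz or spacing condition is needed. For infinitely many arms and an $L$-Lipschitz mean, $n$ is replaced by $2+L/\varepsilon$.
- **Regret (Theorem 3).** Even if the concave function changes adversarially in every round, the regret is at most $C_{d,h}\sqrt T$ up to logarithms.
- **Necessity (Theorem 4).** For every set of arms, the coefficient of $\varepsilon^{-2}\log(1/\delta)$ grows at least linearly with the Helly number.
- **An exponential lower bound (Theorem 5).** In $\mathbb R^4$ this coefficient can be exponential in the Helly number. Thus one cannot simply replace $n$ by $h$ in the bound of Median Elimination.

The main new tool is an inequality for convex functions on sets with a finite Helly number (Theorem 1). To turn it into algorithms we follow the information-theoretic approach of [8, 9, 19]. The inequality is close in spirit to a bound on the decision-estimation coefficient of [20].

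Our results concern the expected number of samples, and we make no claim about running time. Unlike [1], we assume bounded means.

# 2 Definitions

## 2.1 Concave Bandits

In each round the learner samples an arm $x\in\mathcal A$ and receives an independent reward with mean $f(x)$. The set $\mathcal A$ is known and $f$ is unknown.

**Assumption 1.** *The set $\mathcal A\subset\mathbb R^d$ is nonempty and compact, with diameter at most $1$.*

**Assumption 2.** *The function $f:\mathbb R^d\to\mathbb R$ is concave, and $0\le f\le1$ on $\mathcal A$.*

**Assumption 3.** *The rewards are $1$-subgaussian.*

**Assumption 4.** *Either $\mathcal A$ has $n\ge2$ elements (the finite case), or $f$ is $L$-Lipschitz for a known $L>0$ (the Lipschitz case).*

We write $H(\varepsilon)=\log n$ in the finite case and $H(\varepsilon)=\log(2+L/\varepsilon)$ in the Lipschitz case. The permitted mean functions form a convex set $\mathcal F$.

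**Definition 1.** *An arm $x$ is $\varepsilon$-optimal if $f(x)\ge\max_{\mathcal A}f-\varepsilon$. An algorithm is $(\varepsilon,\delta)$-PAC if, in every permitted environment, it stops almost surely and returns an $\varepsilon$-optimal arm with probability at least $1-\delta$. The infimum, over these algorithms, of the worst-case expected number of samples is $N(\mathcal A,\varepsilon,\delta)$.*

## 2.2 The Helly Number

For a finite set, $h(\mathcal A)$ is the largest number of arms in convex position whose convex hull contains no other arm [14]. Directly from the definition,
$$h(\mathcal A\cap C)\le h(\mathcal A)\ \text{ for convex } C,\qquad h(\mathcal A\cup\mathcal A')\le h(\mathcal A)+h(\mathcal A').$$

Some examples show the scope of the results.

- A union of $m$ convex sets has $h\le m(d+1)$, by Helly's theorem.
- The lattice points in a convex set have $h\le2^d$ [15].
- The points of $\mathbb Z^k\times\mathbb R^{d-k}$ in a convex set have $h\le 2^k(d-k+1)$ [14, 16].
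- Horton's arbitrarily large planar sets [17] have no three collinear points and have $h\le6$.
- A circle and an annulus have $h=\infty$.

# 3 An Exploration Inequality

In this section we work with convex losses. The function $w$ is a reference loss, and each $g_i$ is an alternative under which the arm $z_i$ is much better than $w$ predicts. The theorem finds a single arm at which the alternatives differ substantially from $w$, however many there are.

**Theorem 1.** *Let $\mathcal A\subset\mathbb R^d$ be compact with $h(\mathcal A)\le h$. There is a $\kappa=\kappa(d,h)\in(0,1]$ with the following property. Let $w:\mathbb R^d\to\mathbb R$ be convex, with $w\ge1$ on $\mathcal A$. Let $p$ be a probability distribution on a finite set $I$. For $i\in I$, let $z_i\in\mathcal A$ and let $g_i:\mathbb R^d\to\mathbb R$ be convex with $g_i(z_i)\le0$. Then some $y\in\mathcal A$ satisfies*
$$\sum_{i\in I}p_i\,\bigl(g_i(y)-w(y)\bigr)^2\ge\kappa\,w(y).$$

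The proof supposes that no arm is informative and then selects arms one at a time. Each selected arm can be cut off by a halfspace that retains all earlier selected arms and a fixed share of the $z_i$. After $h+1$ cuts, the Helly property produces an arm that survives all of them, and this contradicts the convexity of $w$.

The difficulty is that arms can be arbitrarily close to each other, and noise hides small differences. We obtain uniform margins by selecting the arms in increasing order of $w/v$, for a geometric weight $v$ that we now construct.

## 3.1 Local Coordinates

Put $D=d+1$, identify $x\in\mathbb R^d$ with $(x,1)\in\mathbb R^D$, and let $e$ denote the last coordinate. We extend each convex function by $g(tx,t)=t\,g(x)$ for $t\ge0$. The extension is positively homogeneous and subadditive.

Let $K\subset\mathbb R^D$ be the cone generated by a convex body in $\mathbb R^d\times\{1\}$. For $x\in\operatorname{int}K$, consider the linear functionals $\xi$ with $\xi\ge0$ on $K$ and $\xi(x)=1$. They form a compact set that spans the dual space. Choose $\xi^x_1,\dots,\xi^x_D$ in this set with the largest possible absolute determinant. This is a barycentric spanner in the sense of [18]. Define
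$$v(x)=|\det(\xi^x_1,\dots,\xi^x_D)|^{-1/D},\qquad \|u\|_x=\max_m|\xi_m^x(u)|,$$
$$\mathrm{AM}_x(u)=\frac1D\sum_m\xi^x_m(u),\qquad \mathrm{GM}_x(u)=\Bigl(\prod_m\xi^x_m(u)\Bigr)^{1/D}.$$
The geometric mean is used only for $u\in K$. Note that $\mathrm{AM}_x$ is linear and $\mathrm{AM}_x(x)=1$.

**Lemma 1.** *Let $x,q\in\operatorname{int}K$.*

*(a) For every $u\in\mathbb R^D$, both vectors $D\|u\|_x\,x\pm u$ lie in $K$.*

*(b) We have $v(q)\le v(x)\,\mathrm{GM}_x(q)$, and $v$ is upper semicontinuous.*

*(c) Let $0<\eta\le1$. Suppose that a linear functional $\ell$ satisfies $\ell(q)=1$, $\ell(x)\le0$, and $|\ell(u)|\le (D/\eta)\|u\|_q$ for all $u$. Then*
$$\mathrm{GM}_x(q)\le\Bigl(1-\frac{\eta^2}{16D^5}\Bigr)\mathrm{AM}_x(q).$$

*Proof.* (a) Let $\xi\ge0$ on $K$ with $\xi(x)=1$. By Cramer's rule and the maximality of the determinant, $\xi=\sum_m c_m\xi_m^x$ with $|c_m|\le1$. Hence $|\xi(u)|\le D\|u\|_x$. So every such $\xi$ is nonnegative on both vectors, and they lie in the closed convex cone $K$.

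(b) The functionals $\xi^x_m/\xi^x_m(q)$ are admissible in the maximization at $q$. Thus $v(q)^{-D}\ge v(x)^{-D}/\prod_m\xi_m^x(q)$, which is the inequality. Equality holds for $x=q$. Therefore $v$ is an infimum of continuous functions.

(c) Let $M$ and $(1-\omega)M$ be the largest and smallest of the numbers $\xi^x_m(q)$. We first show that
$$\omega\ge\eta/(2D^2).$$
We may assume $D\omega\le1/2$. Since $\|q/M-x\|_x=\omega$, part (a) gives
$$(1+D\omega)x-q/M\in K,\qquad q/M-(1-D\omega)x\in K.$$
Applying $\xi_m^q$ gives
$$\frac1{1+D\omega}\le\xi^q_m(Mx)\le\frac1{1-D\omega}.$$
Hence $\|q-Mx\|_q\le2D\omega$, and $1\le\ell(q-Mx)\le2D^2\omega/\eta$, as required.

Now replace both $M$ and $(1-\omega)M$ by $M\sqrt{1-\omega}$. The product of the $D$ numbers is unchanged, and their sum decreases by
$$M(1-\sqrt{1-\omega})^2\ge M\omega^2/4.$$
The inequality of arithmetic and geometric means gives $\mathrm{GM}_x(q)\le\mathrm{AM}_x(q)-M\omega^2/(4D)$. Since $M\ge\mathrm{AM}_x(q)$, the claim follows. □

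## 3.2 Losses Within a Bounded Ratio

We fix the following constants, all depending only on $d$ and $h$:
$$\gamma=\frac1{2(h+2D)^d},\qquad R=4\gamma^{-h},\qquad \beta=\frac{\gamma^h}{4(D2^D+h+1)},$$
$$\eta_0=1,\qquad\theta_k=\frac{\eta_k^2}{16D^5},\qquad \eta_{k+1}=\frac{\theta_k}{16RD},\qquad\sigma=\frac{\theta_h}{16}.$$
Both sequences are decreasing. The *mass* of a set $C$ is $\sum_{i:z_i\in C}p_i$.

**Lemma 2.** *Let $\mathcal A,p,z_i,g_i$ be as in Theorem 1, and let $w:\mathbb R^d\to\mathbb R$ be convex. Let $P\subset\mathcal A$ be compact, and suppose that*

- *$\mathcal A\cap\operatorname{conv}P=P$;*
- *$1\le w\le R$ on $P$;*
- *$P$ meets every convex set of mass greater than $1/R$.*

*Then some $y\in P$ satisfies $p\{i:|g_i(y)-w(y)|>\sigma\}\ge\beta$.*

*Proof.* Suppose instead that
$$p\{i:|g_i(y)-w(y)|>\sigma\}<\beta\qquad\text{for all }y\in P.\tag{1}$$
There are finitely many $g_i$, and they are continuous. Choose $\tau>0$ so that $|g_i(x)-g_i(x')|\le\sigma$ for all $i$ whenever $x\in\operatorname{conv}P$ and $|x-x'|\le\tau$.

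Let $K$ be the cone generated by the closed $\tau$-neighborhood of $\operatorname{conv}P$. Then $P\subset\operatorname{int}K$. By Lemma 1(b), $w/v$ attains its minimum on every nonempty compact subset of $P$.

We construct arms $q_1,\dots,q_{h+1}\in P$ and linear functionals $\ell_1,\dots,\ell_{h+1}$. Write
$$W_k=\{u\in\mathbb R^D:\ell_1(u)\le0,\dots,\ell_k(u)\le0\},\qquad W_0=\mathbb R^D.$$
They will have the following properties.

1. The arm $q_j$ minimizes $w/v$ on $P\cap W_{j-1}$.
2. We have $\ell_j(q_j)=1$ and $\ell_j(q_{j'})\le0$ for $j'<j$. Also $|\ell_j(u)|\le(D/\eta_j)\|u\|_{q_j}$ for all $u$.
3. The set $W_j$ has mass at least $\gamma^j$.

**Step 1: a margin for the selected arms.** Suppose that these properties hold for $j\le k$, and let $x\in P\cap W_k$. Property 1 and Lemma 1(b) give
$$w(q_j)\le w(x)\,\frac{v(q_j)}{v(x)}\le w(x)\,\mathrm{GM}_x(q_j).$$
Since $\ell_j(x)\le0$, Lemma 1(c) yields
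$$w(q_j)\le(1-\theta_k)\,w(x)\,\mathrm{AM}_x(q_j)\qquad(j\le k,\ x\in P\cap W_k).\tag{2}$$

Now let $0\le k\le h$. The mass of $W_k$ exceeds $1/R$, so $P\cap W_k$ is nonempty. Let $y=q_{k+1}$ minimize $w/v$ on this set, and put $\eta=\eta_{k+1}$.

Call an index $i$ *close* if
$$y=\lambda z_i+\sum_{j\le k}a_jq_j+u\quad\text{for some }\lambda,a_j\ge0\text{ and }\|u\|_y\le\eta.\tag{3}$$

**Step 2: the close indices have probability at most $\gamma^k/2$.** Consider the cube
$$Q=\{b:\|b-y\|_y\le1/D\}.$$
By Lemma 1(a), both $b$ and $2y-b$ lie in $K$ for $b\in Q$. Hence $0\le e(b)\le2$.

Each vertex $b$ of $Q$ is $e(b)$ times a point within distance $\tau$ of $\operatorname{conv}P$. By Carathéodory's theorem, the nearby point of $\operatorname{conv}P$ is a convex combination of at most $D$ arms of $P$. Let $Y$ consist of these arms for all vertices, together with $q_1,\dots,q_k,y$. Then $|Y|\le D2^D+h+1$.

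Call $i$ *regular* if $\mathrm{AM}_y(z_i)\ge0$ and $|g_i-w|\le\sigma$ on $Y$. The halfspace $\{\mathrm{AM}_y<0\}$ misses $P$, so its mass is at most $1/R$. By (1), the indices that are not regular have probability at most
$$1/R+|Y|\beta\le\gamma^h/2.$$
It remains to show that no regular index is close.

Let $i$ be regular. At each vertex $b$ of $Q$ we have $g_i(b)\le e(b)(R+2\sigma)\le4R$. By convexity, $g_i\le4R$ on all of $Q$. If (3) holds, then
$$(1+D\eta)y=\lambda z_i+\sum_ja_jq_j+D\eta\,b,\qquad b=y+\frac{u}{D\eta}\in Q.$$
We use subadditivity, $g_i(z_i)\le0$, and $w\ge1$ on $P$ to get
$$(1-\sigma)w(y)\le(1+D\eta)g_i(y)\le(1+\sigma)\sum_ja_jw(q_j)+4RD\eta.$$
Applying $\mathrm{AM}_y$ to (3) gives $\sum_ja_j\mathrm{AM}_y(q_j)\le1+\eta$. Now use (2) with $x=y$, and divide by $w(y)\ge1$:
$$1-\sigma\le(1+\sigma)(1+\eta)(1-\theta_k)+\frac{\theta_k}4.$$
Since $\sigma,\eta\le\theta_k/16$, the right side is at most $1-\theta_k/2$. This is a contradiction.

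**Step 3: the next cut.** Let $b_1,\dots,b_D$ be the basis dual to $\xi^y_1,\dots,\xi^y_D$, and define
$$\Lambda=\{\ell:\ \ell(y)=1,\quad \ell(q_j)\le0\ (j\le k),\quad |\ell(b_m)|\le1/\eta\ (m\le D)\}.$$
This is a bounded polyhedron, given by at most $h+2D$ inequalities in an affine space of dimension $d$. It has at most $(h+2D)^d$ vertices.

Suppose that $i$ is not close. Then the compact cube $\{b:\|b-y\|_y\le\eta\}$ is disjoint from the closed cone generated by $q_1,\dots,q_k,z_i$. Some linear functional is therefore positive on the cube and nonpositive on the cone. After normalization at $y$, it belongs to $\Lambda$. Consequently, some vertex $\ell$ of $\Lambda$ satisfies $\ell(z_i)\le0$.

The indices that have $z_i\in W_k$ and are not close have probability at least $\gamma^k/2$. One vertex thus serves indices of probability at least
$$\frac{\gamma^k}{2(h+2D)^d}=\gamma^{k+1}.$$
Take this vertex as $\ell_{k+1}$. Properties 1–3 now hold for $j=k+1$.

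**Step 4: the Helly property.** For $1\le j\le h+1$, let
$$C_j=\operatorname{conv}\{q_1,\dots,q_{h+1}\}\cap\{\ell_j\le0\}.$$
By properties 1 and 2, $C_j$ contains every selected arm except $q_j$. Any $h$ of these sets therefore have a common arm, so all of them contain some arm $x=\sum_ja_jq_j$.

This arm lies in $\mathcal A\cap\operatorname{conv}P=P$ and in $W_{h+1}$. Convexity and (2) give
$$w(x)\le\sum_ja_jw(q_j)\le(1-\theta_{h+1})\,w(x)\,\mathrm{AM}_x(x)<w(x).$$
This contradiction shows that (1) is false. □

## 3.3 The General Case

*Proof of Theorem 1.* For $J\subset I$, let $C_J=\operatorname{conv}\{z_i:i\in J\}$. Define
$$m(s)=\max\{p(J):J\subset I,\ w>s\text{ on }\mathcal A\cap C_J\}.$$
Then $m(1/2)=1$, and $m(s)=0$ for $s\ge\max_iw(z_i)$. Choose $s\in\{R^k/2:k=0,1,\dots\}$ to maximize $s\,m(s)$, and let $J$ attain $m(s)$. It follows that
$$p(J)\ge\frac1{2s},\qquad m(Rs)\le\frac{p(J)}R.$$

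Put $P=\mathcal A\cap C_J\cap\{w\le Rs\}$. If $J'\subset J$ and $p(J')>p(J)/R$, then $p(J')>m(Rs)$, so $C_{J'}$ contains an arm of $P$. Hence Lemma 2 applies to $w/s$, the functions $g_i/s$, and the distribution $p$ conditioned on $J$. It gives an arm $y\in P$ with
$$\sum_ip_i(g_i(y)-w(y))^2\ge p(J)\,\beta\sigma^2s^2\ge\frac{\beta\sigma^2}{2R}\,w(y).$$
Take $\kappa=\beta\sigma^2/(2R)$. □

**Remark 1.** *The constants above give $\log(1/\kappa)=\mathcal O\bigl(2^h\,hd\log(h+2d)\bigr)$.*

# 4 Arms with a Finite Helly Number

Throughout this section, Assumptions 1–4 hold and $h(\mathcal A)\le h$.

## 4.1 Algorithm and Sample Complexity

The algorithm alternates between two procedures, constructed in Lemmas 4 and 5. FIND returns a good arm with probability at least $1/2$. TEST checks whether any arm has a mean substantially above a threshold.

**Algorithm 1**

**Input:** $\varepsilon,\delta\in(0,1/4)$

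**Output:** an arm

**for** $j=1,2,\dots$ **do**

1. Set $\delta_j=\delta/2^{j+1}$ and $x=\mathrm{FIND}(\varepsilon)$.
2. Sample $x$ exactly $\lceil128\varepsilon^{-2}\log(2/\delta_j)\rceil$ times, and let $\hat\mu$ be the sample mean.
3. Let $\vartheta$ be the least multiple of $\varepsilon/8$ that is at least $\hat\mu+3\varepsilon/8$.
4. **if** $\mathrm{TEST}(\vartheta,\varepsilon,\delta_j)$ accepts **then return** $x$.

**end for**

**Theorem 2.** *Algorithm 1 is $(\varepsilon,\delta)$-PAC, and its expected number of samples is at most*
$$\frac{C_{d,h}}{\varepsilon^2}\Bigl(H(\varepsilon)+\log\frac1\delta\Bigr).$$

The proof uses three lemmas. The first transfers Theorem 1 to a finite set of arms.

**Lemma 3.** *For $t_0\in(0,1)$ there is a finite $B\subset\mathcal A$ with $\log|B|\le C_{d,h}H(t_0)$ and the following properties.*

*(a) Every $f\in\mathcal F$ satisfies $\max_Bf\ge\max_{\mathcal A}f-t_0$.*

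*(b) Let $\bar f\in\mathcal F$, $m=\max_{\mathcal A}\bar f$ and $t\ge t_0$. Let $p$ be a distribution on finitely many $f_i\in\mathcal F$, each with $\max_{\mathcal A}f_i\ge m+t$. Then some $y\in B$ satisfies*
$$\sum_ip_i\bigl(f_i(y)-\bar f(y)\bigr)^2\ge\frac\kappa2\,t\,\bigl(m+t-\bar f(y)\bigr)\ge\frac{\kappa t^2}2.$$

*Proof.* In the finite case take $B=\mathcal A$. In the Lipschitz case take a maximal $\nu$-separated subset of $\mathcal A$, where $\nu=\sqrt\kappa\,t_0/(8L)$. It has at most $(1+2/\nu)^d$ elements. Part (a) is immediate.

For (b), apply Theorem 1 to
$$w=\frac{m+t-\bar f}t,\qquad g_i=\frac{m+t-f_i}t.$$
We obtain $y'\in\mathcal A$ at which the weighted sum of squares is at least $\kappa tG$, where $G=m+t-\bar f(y')\ge t$. This settles the finite case.

In the Lipschitz case, move to $y\in B$ within distance $\nu$ of $y'$. The square root of the weighted sum decreases by at most $2L\nu\le\sqrt{\kappa tG}/4$. The sum at $y$ is thus at least $9\kappa tG/16$. Since $m+t-\bar f(y)\le9G/8$, the claim follows. □

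FIND and TEST sample only arms of $B$, with $t_0=\varepsilon/64$. They round each reward at random to a neighboring integer, preserving its mean. A rounded reward $Y$ satisfies
$$\mathbb E(Y-1/2)^2\le1+\tfrac14+\tfrac14=\tfrac32.$$
This bound also holds for mixtures of environments, so Statement 1 of the Appendix applies to all posterior predictive distributions. By Statement 2, it is enough to construct each procedure for a known, finitely supported prior.

**Lemma 4.** *There is a procedure FIND that uses $\mathcal O(\kappa^{-1}\varepsilon^{-2}\log(2|B|))$ samples and returns an $\varepsilon/4$-optimal arm with probability at least $1/2$.*

*Proof.* Fix a prior. Let $Z$ be a best arm in $B$, with ties broken in a fixed way. Given the current history, let $\pi$ be the posterior distribution of $Z$. Let $\bar f$ be the posterior mean function, and let $f_a$ be the posterior mean function given $Z=a$. These functions belong to $\mathcal F$. Put
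$$m=\max_{\mathcal A}\bar f,\qquad\Delta_a=f_a(a)-m,\qquad r=\sum_a\pi(a)\Delta_a.\tag{4}$$

If $r<2t_0$, stop and return a maximizer of $\bar f$ on $B$. By Lemma 3(a), its conditional expected suboptimality is at most $r+2t_0<\varepsilon/16$. Markov's inequality shows that it fails to be $\varepsilon/4$-optimal with probability at most $1/4$.

Otherwise, some $t\ge r/2$ satisfies
$$t^2\,\pi\{\Delta\ge t\}\ge r^2/4.$$
Indeed, if there were no such $t$, then
$$r\le\frac r2+\int_{r/2}^\infty\pi\{\Delta\ge t\}\,dt<\frac r2+\int_{r/2}^\infty\frac{r^2}{4t^2}\,dt=r.$$
Apply Lemma 3(b) to $\pi$ conditioned on $\{\Delta\ge t\}$. It gives $y\in B$ with
$$\sum_a\pi(a)\bigl(f_a(y)-\bar f(y)\bigr)^2\ge\frac{\kappa r^2}8\ge\frac{\kappa t_0^2}2.$$
Sample $y$. By Statement 1, the conditional mutual information between $Z$ and this observation is at least $\kappa t_0^2/12$.

The total mutual information is at most $\log|B|$. By the chain rule, the expected number of samples is at most $12\log|B|/(\kappa t_0^2)$. Stopping with an arbitrary output after $\lceil48\log(2|B|)/(\kappa t_0^2)\rceil$ samples therefore adds at most $1/4$ to the failure probability. Statement 2 completes the proof. □

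**Lemma 5.** *There is a procedure $\mathrm{TEST}(\vartheta,\varepsilon,\delta')$ that uses $\mathcal O(\kappa^{-1}\varepsilon^{-2}\log(2|B|/\delta'))$ samples and has the following guarantees.*

- *If $\max_{\mathcal A}f\le\vartheta$, it accepts with probability at least $1-\delta'$.*
- *If $\max_{\mathcal A}f\ge\vartheta+2t_0$, it rejects with probability at least $1-\delta'$.*

*Proof.* Fix a prior on environments of these two kinds. Give those of the first kind the label $0$, and label each of the others by a best arm in $B$. After $s$ samples, let $\pi_s$ be the posterior distribution of the label, and define
$$\Phi_s=\sum_{a\in B}\sqrt{\pi_s(0)\pi_s(a)}.$$
If $\Phi_s=0$, the answer is determined.

Otherwise, let $f_0$ and $f_a$ be the posterior mean functions given the labels. Then $\max_{\mathcal A}f_0\le\vartheta$ and $f_a(a)\ge\vartheta+t_0$. Apply Lemma 3(b) with $\bar f=f_0$, $t=t_0$, and $p_a$ proportional to $\sqrt{\pi_s(a)}$. Sample the resulting arm.

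Let $P_a$ be the distribution of this observation given label $a$. Bayes' formula and Statement 1 give
$$\mathbb E[\Phi_{s+1}\mid\text{history}]
=\Phi_s\sum_{a\in B}p_a\sum_{k\in\mathbb Z}\sqrt{P_0(k)P_a(k)}
\le\Bigl(1-\frac{\kappa t_0^2}{24}\Bigr)\Phi_s.$$
After $s$ samples, choosing the more probable kind has error probability
$$\mathbb E\min\{\pi_s(0),1-\pi_s(0)\}\le\mathbb E\Phi_s\le\sqrt{|B|}\,e^{-s\kappa t_0^2/24}.$$
Choose $s$ so that this is at most $\delta'$, and apply Statement 2. □

*Proof of Theorem 2.* In round $j$, the subgaussian tail bound gives $|\hat\mu-f(x)|\le\varepsilon/8$ except with probability $\delta_j$. On this event,
$$f(x)+\varepsilon/4\le\vartheta\le f(x)+5\varepsilon/8.$$
If $x$ is not $\varepsilon$-optimal, then $\max_{\mathcal A}f>\vartheta+2t_0$, so TEST accepts with probability at most $\delta_j$. The probability of a wrong output is thus at most $\sum_j2\delta_j=\delta$.

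If $x$ is $\varepsilon/4$-optimal, then $\max_{\mathcal A}f\le\vartheta$. Each round that is reached is therefore the last with probability at least $(1-2\delta_j)/2\ge1/4$. The expected number of samples is
$$\sum_{j\ge1}\Bigl(\frac34\Bigr)^{j-1}\mathcal O\Bigl(\frac{\log(|B|/\delta)+j}{\kappa\varepsilon^2}\Bigr)
=\mathcal O\Bigl(\frac{\log(|B|/\delta)}{\kappa\varepsilon^2}\Bigr).$$
The bound on $|B|$ in Lemma 3 finishes the proof. □

## 4.2 Bounding the Regret

Now an adversary fixes $f_1,\dots,f_T\in\mathcal F$ in advance. In round $s$, the learner samples $x_s\in\mathcal A$ and receives a $1$-subgaussian reward with mean $f_s(x_s)$. The regret is
$$R_T=\max_{x\in\mathcal A}\sum_{s=1}^Tf_s(x)-\mathbb E\sum_{s=1}^Tf_s(x_s).$$
The factor $w(y)$ in Theorem 1 matters here. If the informative arm is costly, it is also proportionally more informative.

**Theorem 3.** *For every $T\ge3$, some algorithm satisfies*
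$$R_T\le C_{d,h}\sqrt{T\,H(1/T)\log T}$$
*for all such sequences.*

*Proof.* Take $B$ from Lemma 3 with $t_0=1/T$, round the rewards, and fix a finitely supported prior. Let $Z$ maximize $\sum_sf_s$ on $B$. Comparing with $Z$ instead of the best arm of $\mathcal A$ changes the regret by at most $Tt_0=1$.

In round $s$, use the notation (4) for the posterior means of that round's function. Let $\hat x$ maximize $\bar f$ on $B$. If $r<2t_0$, sample $\hat x$. The conditional expected regret against $Z$ is at most $3t_0$.

Otherwise, some $t\in[r/2,1]$ satisfies
$$t\,\pi\{\Delta\ge t\}\ge\frac r{2\log T}.$$
If not, integrating the tail as in Lemma 4 would give
$$r<\frac r2+\frac{r\log(2/r)}{2\log T}\le r.$$
Lemma 3(b) now gives $y\in B$ such that, with $G=m-\bar f(y)\ge0$,
$$\sum_a\pi(a)\bigl(f_a(y)-\bar f(y)\bigr)^2\ge\frac{\kappa r(G+r/2)}{4\log T}.$$
Sample $y$ with probability $\alpha=r/(2G+r)$, and sample $\hat x$ otherwise. The conditional expected regret is at most $r+t_0+\alpha G\le2r$. By Statement 1, the conditional information gained about $Z$ satisfies
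$$I_s\ge\frac{\kappa r^2}{48\log T}.$$

In both cases, the conditional expected regret is at most $3t_0+\sqrt{192I_s\log T/\kappa}$. Since $\sum_s\mathbb EI_s\le\log|B|$, the Cauchy–Schwarz inequality bounds the prior expected regret by
$$4+\sqrt{\frac{192\,T\log T\,\log|B|}{\kappa}}.$$
Statement 2 removes the prior. □

# 5 Lower Bounds on the Sample Complexity

The results of this section hold in both cases of Assumption 4. They use the following form of the standard change-of-measure argument [3, 21].

**Lemma 6.** *Let $w,g_1,\dots,g_k$ be maxima of finitely many affine functions. Suppose that the sets*
$$E_r=\{x\in\mathcal A:g_r(x)\le\min_{\mathcal A}g_r+1/3\}$$
*are pairwise disjoint, and that $\sum_r(g_r-w)^2\le V$ on $\mathcal A$, where $V>0$. Then, for all sufficiently small $\varepsilon$ and all $\delta\in(0,1/4)$,*
$$N(\mathcal A,\varepsilon,\delta)\ge\frac{k-1}{9V\varepsilon^2}\log\frac1{4\delta}.$$

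*Proof.* For small $\varepsilon$, the functions $f_0=1/2-3\varepsilon w$ and $f_r=1/2-3\varepsilon g_r$ belong to $\mathcal F$. Use Gaussian rewards of variance one. Under $f_r$, the set of $\varepsilon$-optimal arms is $E_r$.

Consider a PAC algorithm whose number of samples $S$ has finite expectation under $f_0$. For at least $k-1$ indices $r$, its output under $f_0$ lies in $E_r$ with probability at most $1/2$. Under $f_r$, this probability is at least $1-\delta$. For each such $r$, Statement 3 gives
$$\frac{9\varepsilon^2}2\,\mathbb E_0\sum_{s=1}^S\bigl(g_r(x_s)-w(x_s)\bigr)^2\ge\frac12\log\frac1{4\delta}.$$
Summing over these indices proves the claim. □

**Remark 2.** *If there are at least two arms, take $w=0$ and $g_1=-g_2$ affine, with minimum $-1$ and maximum $1$ on $\mathcal A$. This shows that the term $\varepsilon^{-2}\log(1/\delta)$ is always necessary.*

## 5.1 A Finite Helly Number Is Necessary

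**Theorem 4.** *Let $m\ge2$ be an integer with $h(\mathcal A)\ge m$. For all sufficiently small $\varepsilon$ and all $\delta\in(0,1/4)$,*
$$N(\mathcal A,\varepsilon,\delta)\ge\Bigl(\frac m{d+1}-1\Bigr)\frac1{36\varepsilon^2}\log\frac1{4\delta}.$$

We first extract many independent alternatives from a large Helly number. The idea of relaxing constraints until they meet the set goes back to arguments such as Hoffman's [14].

**Lemma 7.** *If $h(\mathcal A)\ge m\ge2$, there are $k\ge m/(d+1)$ functions $\psi_r$, each a maximum of finitely many affine functions, and arms $b_r$ such that*
$$\max_r\psi_r\ge0\text{ on }\mathcal A,\qquad\psi_r(b_r)\le1,\qquad\psi_s(b_r)\le-1\quad(s\ne r).$$

*Proof.* **Reduction to halfspaces.** There is an inclusion-minimal finite family of at least $m$ convex sets with no common arm. Let $x_i$ be an arm in all of them except the $i$-th. Replace the $j$-th set by its subset $\operatorname{conv}\{x_i:i\ne j\}$, and write each of these polytopes as a finite intersection of closed halfspaces.

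Among all these halfspaces, choose a minimal family $\{\lambda_j\le0\}$, $j\in J$, with no common arm. Each $x_i$ must be excluded by a halfspace from the $i$-th polytope, and that halfspace contains all the other $x_{i'}$. Hence $|J|\ge m$.

By compactness, $\min_{\mathcal A}\max_j\lambda_j>0$. By minimality, for each $j$ there is an arm $y_j$ with $\lambda_i(y_j)\le0$ for all $i\ne j$. Subtracting small positive constants from the $\lambda_j$ preserves both facts.

For almost every choice of these constants, no $d+2$ of the functions have a common value at any point. Indeed, an affine image of $\mathbb R^{d+1}$ has measure zero in $\mathbb R^{d+2}$. Fix such a choice.

**Grouping the constraints.** Start with $U_1=\mathcal A$ and $J_1=J$. While $J_r$ is nonempty, put
$$a_r=\inf_{x\in U_r}\max_{j\in J_r}\lambda_j(x).$$
Choose a minimizing sequence in $U_r$ that converges to a point $c_r$. Define
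$$S_r=\{j\in J_r:\lambda_j(c_r)=a_r\},\qquad\varphi_r=\max_{j\in S_r}\lambda_j-a_r,$$
$$U_{r+1}=U_r\cap\{\varphi_r<0\},\qquad J_{r+1}=J_r\setminus S_r.$$

On $U_{r+1}$, all functions indexed by $S_r$ are below $a_r$. Some remaining function must then be at least $a_r$. By induction, $0<a_1\le a_2\le\cdots$, and $U_{r+1}$ contains $y_j$ for every $j\in J_{r+1}$. The construction is therefore well defined.

Since $1\le|S_r|\le d+1$, it ends after $k\ge m/(d+1)$ steps. At the last step, $\varphi_k\ge0$ on $U_k$. Hence $\max_r\varphi_r\ge0$ on $\mathcal A$.

**Rescaling.** Along the $r$-th minimizing sequence, $\varphi_r\to0$ and $\varphi_s<0$ for $s<r$. For $s>r$ we have $\varphi_s(c_r)<a_r-a_s\le0$. After discarding initial terms, there is thus an $\alpha>0$ such that $\varphi_s\le-\alpha$ on the $r$-th sequence whenever $s>r$.

Proceed in the order $r=k,k-1,\dots,1$. Choose $M_r\ge1/\alpha$ so large that $M_r\varphi_r(b_s)\le-1$ for all $s>r$. Then choose $b_r$ from the $r$-th sequence with $M_r\varphi_r(b_r)\le1$. The functions $\psi_r=M_r\varphi_r$ have the required properties. □

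*Proof of Theorem 4.* Put
$$w=\max_r\psi_r,\qquad g_r=\max\Bigl\{\psi_r-2,\ \max_{s\ne r}\psi_s\Bigr\}.$$
Then $|g_r-w|\le2$, and $g_r$ differs from $w$ only where $\psi_r$ is the unique largest function. These regions are disjoint, so we may take $V=4$.

Moreover, $g_r(b_r)\le-1$, while $g_r=w\ge0$ at arms outside the $r$-th region. The sets $E_r$ are therefore disjoint, and Lemma 6 applies. □

*Proof of the Main Theorem.* Theorem 2 shows that (1) implies (2). Conversely, suppose that (2) holds and $h(\mathcal A)\ge m\ge2$. Fix a sufficiently small $\varepsilon$ in Theorem 4, divide by $\log(1/\delta)$, and let $\delta\to0$. This gives $m\le(d+1)(36C+1)$. □

## 5.2 The Constant Can Be Exponential

**Theorem 5.** *For every $k\ge1$ there is a compact $\mathcal A\subset\mathbb R^4$ with $h(\mathcal A)\le50k+1$ such that, for all sufficiently small $\varepsilon$ and all $\delta\in(0,1/4)$,*
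$$N(\mathcal A,\varepsilon,\delta)\ge\frac{5^k-1}{18\cdot4^k}\cdot\frac1{\varepsilon^2}\log\frac1{4\delta}.$$

Each step of the construction multiplies the number of competing arms by five and doubles their gaps. It increases the Helly number only by a constant.

**Lemma 8.** *For every $k\ge0$ and $\tau\in(0,1/10)$, there are a compact $A\subset\mathbb R^4$ with $h(A)\le50k+1$, a set $Z\subset A$ of size $5^k$, and functions $w$ and $g_z$ for $z\in Z$, such that*
$$w\ge1-\tau\text{ on }A,\qquad|g_z-w|\le\tau\text{ on }A\setminus\{z\},$$
$$|g_z(z)|\le\tau,\qquad w(z)\le2^k+\tau.$$
*Each function is a maximum of finitely many affine pieces, and all pieces decrease strictly along one common direction.*

*Proof.* For $k=0$, take $A=Z=\{0\}$, $w(x)=1-x_1$ and $g_0(x)=-x_1$.

Suppose that the objects are given for $k$, with tolerance $\tau/5$ and common direction $u$. We construct the next set in the hyperplane $\{x\in\mathbb R^5:\sum_jx_j=1\}$. Let $e_1,\dots,e_5$ be the unit vectors. The new direction will be
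$$u'=(1,1,1,-1,-2).$$

**The copies.** For each $i$ we have $u'=\sum_{j\ne i}u'_j(e_j-e_i)$, and at least one coefficient is positive. Choose $a_j>0$ with $\sum_{j\ne i}a_ju'_j>0$. The linear map $e_j-e_i\mapsto a_ju$ sends $u'$ and all the $e_j-e_i$ to positive multiples of $u$.

Let $T_i$ be an invertible map so close to this one that every old affine piece decreases strictly along $T_iu'$ and along each $T_i(e_j-e_i)$. For small $s>0$, define
$$A_i=e_i+sT_i^{-1}A,\qquad S_{ij}=\operatorname{conv}\frac{A_i+A_j}2,$$
$$A'=\bigcup_iA_i\ \cup\ \bigcup_{i<j}S_{ij}.$$
Let $Z'$ be the union of the five copies of $Z$.

**The Helly number.** Consider a finite family of convex sets with no common point in $A'$. By Helly's theorem, for each of the ten sets $S_{ij}$, at most five members already have no common point in $S_{ij}$.

The intersection of these at most $50$ members is convex and misses every $S_{ij}$. It meets at most one copy $A_i$, because the midpoint of a point of $A_i$ and a point of $A_j$ lies in $S_{ij}$. At most $h(A)$ further members exclude that copy. Hence $h(A')\le50+h(A)$.

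**The functions.** Put
$$w_i(x)=2w\bigl(T_i(x-e_i)/s\bigr),\qquad g_{z,i}(x)=2g_z\bigl(T_i(x-e_i)/s\bigr),$$
$$\lambda_j(x)=\max_{l\in\{1,2,3\}\setminus\{j\}}(2x_j-3x_l).$$
If $z'$ is the copy of $z$ in $A_i$, define
$$w'=\max_j\max\{w_j,\lambda_j\},\qquad g'_{z'}=\max\Bigl\{g_{z,i},\ \max_{j\ne i}w_j,\ \max_{j\ne i}\lambda_j\Bigr\}.$$
All affine pieces decrease strictly along $u'$.

Let $s\to0$. Then $A_a$ shrinks to $e_a$, and $S_{ab}$ shrinks to $(e_a+e_b)/2$. By the choice of $T_j$, the functions $w_j$ and $g_{z,j}$ tend uniformly to $-\infty$ on $A'\setminus A_j$. We check the three kinds of points.

- At $(e_a+e_b)/2$, all $\lambda_j$ are at most $1$, and $\lambda_a=\lambda_b=1$. One of $a,b$ differs from $i$. Hence $w'$ and $g'_{z'}$ both equal $1+o(1)$ on $S_{ab}$.
- On $A_a$ with $a\ne i$, both functions equal $\max\{w_a,2\}+o(1)$.
- On $A_i$, we have $w'=\max\{w_i,2\}+o(1)$, which is within $2\tau/5+o(1)$ of $w_i$. Also,
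$$g_{z,i}\le g'_{z'}\le\max\{g_{z,i},0\}+o(1).$$

The induction hypothesis now gives all four inequalities with tolerance $4\tau/5+o(1)$. A small enough $s$ completes the step. □

*Proof of Theorem 5.* Rescale the set of Lemma 8 to have diameter at most one, and call it $\mathcal A$. For small $\tau$, the sets in Lemma 6 are $E_z=\{z\}$. At every arm,
$$\sum_{z\in Z}(g_z-w)^2\le(2^k+2\tau)^2+5^k\tau^2\le2\cdot4^k.$$
Apply Lemma 6 with $5^k$ alternatives and $V=2\cdot4^k$. □

# 6 Conclusion

## 6.1 Contributions of the Paper

The saving found in [1] does not depend on the arms being collinear, evenly spaced, or convex as a set. A compact set of arms admits the rate $\varepsilon^{-2}\log(1/(\varepsilon\delta))$ exactly when its Helly number is finite. The same condition gives adversarial regret $\sqrt T$ up to logarithms. The leading constant is always at least linear in the Helly number, and from dimension four on it can be exponential.

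## 6.2 Future Directions

Our upper bound on the constant is doubly exponential in $h$, while Theorem 5 is singly exponential. We do not know the correct growth, nor whether it is linear in dimensions two and three.

The additive term $\varepsilon^{-2}\log(1/\varepsilon)$ is unnecessary on an interval [5], and it may be unnecessary in general. Finally, FIND and TEST come from a minimax theorem. Efficient versions for explicitly listed arms would be useful.

# A Tools from Probability Theory

**Statement 1.** *Let $P,Q$ be distributions on $\mathbb Z$, each with $\mathbb E(Y-1/2)^2\le3/2$, whose means differ by $\Delta$. Then*
$$\sum_k\sqrt{P(k)Q(k)}\le1-\frac{\Delta^2}{12},\qquad\mathrm{KL}(P\|Q)\ge\frac{\Delta^2}6.$$

*Proof.* Let $a=\sum_k\sqrt{P(k)Q(k)}$. By the Cauchy–Schwarz inequality,
$$\Delta^2\le\sum_k\bigl(\sqrt{P(k)}-\sqrt{Q(k)}\bigr)^2\sum_k(k-\tfrac12)^2\bigl(\sqrt{P(k)}+\sqrt{Q(k)}\bigr)^2\le12(1-a).$$
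Jensen's inequality gives $\mathrm{KL}(P\|Q)\ge-2\log a\ge2(1-a)$. □

**Statement 2.** (Minimax principle) *Consider procedures that take a fixed number of integer-valued samples from finitely many arms and have finitely many outputs. Let the loss be a bounded function of the environment, the sampled arms and the output. Suppose that for every finitely supported prior, some procedure has prior expected loss at most $c$. Then one randomized procedure has expected loss at most $c$ in every environment.*

*Proof.* A deterministic procedure makes a finite choice at each of countably many histories. These procedures form a compact metrizable space, and the expected loss in a fixed environment is continuous on it. The Borel probability measures on this space form a compact convex set, on which each expected loss is continuous and affine.

For any finite collection of environments, the minimax theorem gives a measure with expected loss at most $c$ in all of them. By compactness, one measure satisfies these closed conditions for every environment. □

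**Statement 3.** (Change of measure; see [21]) *Let two environments have unit-variance Gaussian rewards with means $f$ and $f'$. Let an algorithm stop almost surely in both, after $S$ samples. Suppose that an event determined at stopping has probability at most $1/2$ under $f$ and at least $1-\delta$ under $f'$, where $\delta<1/4$. Then*
$$\mathbb E_f\sum_{s=1}^S\frac{(f(x_s)-f'(x_s))^2}2\ge\frac12\log\frac1{4\delta}.$$

*Proof.* By the chain rule, the left side is the relative entropy between the two distributions of the stopped history. By data processing, it is at least the relative entropy between Bernoulli distributions with parameters $1/2$ and $1-\delta$. This equals $\frac12\log\frac1{4\delta(1-\delta)}$. □
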